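\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\textsf{OPT}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\core}{core}

\title{Online Piercing Set for Convex Objects:\\ Three Logarithms in the Plane, a Polynomial in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{online piercing set} problem, geometric objects arrive one at a time, and each must be pierced on arrival by points that can never be removed. For fat objects with sizes in $[1,M]$ in fixed dimension, the optimal competitive ratio is $\Theta(\log M)$. We ask how much of this survives if the objects are only required to be convex. Arbitrarily sharp corners force a ratio of $\Omega(M)$, so we exclude them. We put no restriction on orientation, aspect ratio or description complexity.

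In the plane, we give a deterministic algorithm with competitive ratio $O(\log^3 M)$. The exponent $3$ is optimal: every deterministic algorithm has ratio $\Omega(\log^3 M/\log\log M)$, even if each object is a convex union of unit disks. In every fixed dimension $d\ge 3$, the ratio becomes $M^{\Theta(1)}$, even for randomized algorithms.
\end{abstract}

\section{Introduction}

A \emph{piercing set} for a family of objects in $\IR^d$ is a set of points that meets every object. In the online problem, the objects are revealed in sequence. After each arrival the algorithm must hold a piercing set for everything seen so far. It may add points anywhere in $\IR^d$, but may not delete any. Without a bound on the sizes of the objects, even intervals admit no bounded competitive ratio. One therefore studies the ratio in terms of the range $[1,M]$ of sizes.

De et al.~\cite{DeJKS} showed that this ratio is $\Theta(\log M)$ for fat objects in fixed dimension. Bhore, Dey and Singh~\cite{BDS} pointed out how little is known without fatness. They proved an $O(\log M)$ bound for axis-aligned boxes and ellipsoids, under the assumption that the longest and shortest axes of each object are within a constant factor. All these boxes and ellipsoids are convex, which suggests the following question.

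\begin{quote}
\emph{Is convexity by itself enough for a polylogarithmic competitive ratio? If so, with which power of the logarithm?}
\end{quote}

\paragraph{Blunt Objects.} One obstacle has to be set aside first. Thin triangles that meet at their tips force a ratio of $\Omega(M)$, even if each contains a unit disk (Observation~\ref{obs:needle}). We call a compact convex set $\sigma$ \emph{$\lambda$-blunt} if every point of $\sigma$ is within distance $\lambda\ge1$ of the center of a unit ball contained in $\sigma$. A $1$-blunt object, that is, a convex union of unit balls, is called \emph{round}.

Bluntness is a local condition. Boxes with sides at least $2$ are $\sqrt d$-blunt, whatever their orientation and aspect ratio. Ellipsoids of any orientation with semi-axes in $[1,M]$ become round when space is scaled by $M$, which changes $\log M$ by a constant factor. Convex fat objects of width at least $1$ are $O(1)$-blunt.

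\subsection{Related Work}

\paragraph{Online Piercing \& Hitting.} Online piercing of unit balls goes back to Charikar et al.~\cite{CCFM}. In the \emph{online hitting set} problem, the points must be taken from a given finite set. Logarithmic ratios are known there for intervals, half-planes and unit disks~\cite{ES}, for squares~\cite{DST} and, with randomization, for arbitrary disks~\cite{ZCZ}.

The general algorithm of Alon et al.~\cite{AAABN}, run on a grid, gives ratio $O(\log^2M)$ for any family of blunt objects of bounded VC-dimension. For general convex objects in the plane it gives only $O(M^{2/3}\log M)$, because an $M\times M$ grid has $\exp(\Theta(M^{2/3}))$ convex lattice polygons~\cite{Bar}. For unrestricted ranges on $s$ points, Doron-Arad and Naor~\cite{DN} proved a randomized lower bound of $\Omega(\sqrt s)$.

\paragraph{Weak $\varepsilon$-Nets.} The related offline problem is to pierce all convex sets that contain an $\varepsilon$-fraction of a given point set. Write $r=1/\varepsilon$. In the plane, Rubin~\cite{Rub} showed that $r^{3/2+o(1)}$ points suffice, and He~\cite{He} improved this to $O(r^{3/2})$. The lower bound $\Omega(r\log r)$ of Bukh, Matou\v{s}ek and Nivasch~\cite{BMN} was raised to $r\log^{2-o(1)}r$ by Keller (see~\cite{He}) and to $r\log^{4-o(1)}r$ by He. In $\IR^3$, Bhore, Browne and Zheng~\cite{BBZ} proved a lower bound of $\Omega(r^{3/2})$.

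\subsection{Our Contributions}

Throughout, the objects have diameter at most $M$.

\paragraph{The plane.} We give a deterministic $O(\lambda^2\log^3M)$-competitive algorithm for $\lambda$-blunt objects (Theorem~\ref{thm:upper}). Our main result is a deterministic lower bound of $\Omega(\log^3M/\log\log M)$ for round objects (Theorem~\ref{thm:lower}). For constant $\lambda$, the two bounds differ by a factor $O(\log\log M)$. We are not aware of an earlier polylogarithmic upper bound for this problem, nor of a lower bound beyond $\Omega(\log M)$.

The lower bound places sites on flat parabolas and avoids the algorithm's points by deleting a few sites. This idea appears in the weak-net constructions of Keller and He~\cite{He}, and geometric spacing of coordinates appears in~\cite{BMN}. Repeatedly halving the set of possible optima is a standard adversary strategy~\cite{AAABN,ES}. The new ingredient is a single configuration, with coordinates of $O(\log M)$ bits, in which three logarithmic losses multiply.

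\paragraph{Higher dimensions.} For fixed $d\ge3$, every randomized algorithm for round objects has ratio $M^{\Omega(1)}$ (Theorem~\ref{thm:space}). We show that a variant of the configuration of~\cite{BBZ} can simulate an arbitrary online hitting set instance, and then apply the bound of~\cite{DN}.

\section{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the logarithm to base $2$. The dimension is fixed and $M\ge2$ is an integer. For a finite input sequence, $\OO$ is the minimum size of a piercing set. An algorithm is \emph{$\rho$-competitive} if it places at most $\rho\cdot\OO$ points on every sequence. For a randomized algorithm, the sequence is fixed in advance and we take the expected number of points. We use the following result, stated for hitting sets.

\begin{theorem}[Alon et al.~\cite{AAABN}]\label{thm:alon}
Suppose that a set system with $n\ge2$ points and $m\ge2$ ranges is known in advance, and that some of its ranges arrive online. There is a deterministic $O(\log n\log m)$-competitive algorithm for hitting them.
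\end{theorem}

The next observation explains why bluntness is assumed.

\begin{observation}\label{obs:needle}
For triangles that contain a unit disk and have diameter at most $M$, every deterministic algorithm has competitive ratio $\Omega(M)$.
\end{observation}
\begin{proof}
Take $m=\Omega(M)$ such triangles $\Delta_1,\dots,\Delta_m$ that pairwise meet only at the origin. The adversary maintains a nonempty open set $U$ that lies in all triangles presented so far. While the algorithm has fewer than $m$ points, choose $p\in U$ different from all of them. Some $p+\Delta_j$ misses all these points. A slight translate of it still misses them and has $p$ in its interior. Present this translate and shrink $U$. At the end the algorithm has at least $m$ points, and $\OO=1$.
\end{proof}

\paragraph{From Round Objects to Lattice Polytopes.} An \emph{$N$-polytope} is the convex hull of a nonempty subset of $\IZ^d\cap[-N,N]^d$. It need not be full-dimensional. Both of our lower bounds use the following reduction.

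\begin{lemma}\label{lem:thick}
There is a constant $C_d$ such that, for $N\ge2$, a $\rho$-competitive algorithm for round objects of diameter at most $N^{C_d}$ yields a $\rho$-competitive algorithm for $N$-polytopes. If the first is deterministic, so is the second.
\end{lemma}
\begin{proof}
We first show that, for a suitable $\delta=N^{-O(1)}$, any $N$-polytopes that are all within distance $\delta$ of one point have a common point. Each of them is defined by linear inequalities with integer coefficients of size $N^{O(1)}$. Collect these in a system $Ax\le b$. The program $\min\{t: Ax\le b+t\mathbf 1,\ t\ge0\}$ has value at most $\delta N^{O(1)}$. Since $A$ has rank $d$, the optimum is attained at a vertex. By Cramer's rule, the value is either $0$ or at least $N^{-O(1)}$. For $\delta$ small enough it is therefore $0$.

When a polytope $\Pi$ arrives, give the first algorithm the Minkowski sum of $\delta^{-1}\Pi$ and the unit ball. When it places a point $q$, place a common point of all $N$-polytopes within distance $\delta$ of $\delta q$, if there are any. This pierces every input polytope. A piercing set for the polytopes scales to one for the round objects, so the ratio is at most $\rho$.
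\end{proof}

\section{Online Piercing Set in $\IR^2$}

We present the algorithm in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\subsection{An Algorithm for Blunt Objects}\label{sec:upper}

We replace each object by a subset of it, called its core. There will be only polynomially many cores, and the replacement will raise the optimum by only a logarithmic factor. Fix $N\ge2$ and let $G=\{0,\dots,N\}^2$.

\paragraph{Rounding concave functions.} Let $0\le l\le r\le N$ be integers. Call $f:[l,r]\to[0,N]$ \emph{admissible} if it is concave and each of its values at an integer is either $0$ or at least $N^{-2}$.

\begin{lemma}\label{lem:concave}
There is a set $\mathcal F$ of $N^{O(1)}$ functions such that, for every admissible $f$ on $[l,r]$, some $g\in\mathcal F$ satisfies $f/8\le g\le f$ on $[l,r]\cap\IZ$.
\end{lemma}
\begin{proof}
We construct $g$ and count the possible outcomes. At $l$ and $r$, round a positive value down to a power of two and keep a zero value. If $f$ vanishes at an interior point, then $f\equiv0$ and we take $g\equiv0$. Otherwise, concavity and nonnegativity give
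\begin{equation}\label{eq:concave}
\frac{r-x'}{r-x}\le\frac{f(x')}{f(x)}\le\frac{x'-l}{x-l}\qquad(l<x<x'<r).
\end{equation}
Group the interior integers $x$ by the pair $(\lfloor\log(x-l)\rfloor,\lfloor\log(r-x)\rfloor)$. This gives at most $2\log N+1$ groups, each a run of consecutive integers. By~\eqref{eq:concave}, $f$ varies by a factor of at most $2$ within a group, and also between consecutive interior integers.

On the group with first element $x^*$, put $g=2^{\lfloor\log f(x^*)\rfloor-1}$. For every $x$ in this group,
\[
g\le f(x^*)/2\le f(x)\le2f(x^*)\le8g .
\]
The values of $\log g$ on adjacent groups differ by at most $2$. There are $O(\log N)$ possible values at $l$, at $r$ and on the first group. Hence the number of outcomes is at most $(N+1)^2\cdot O(\log^3N)\cdot5^{2\log N}=N^{O(1)}$.
\end{proof}

\paragraph{Construction of shadows and cores.} The \emph{shadow} of $p\in G$ is
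\[
S(p)=\{p\}\cup\bigl\{p\pm\bigl(0,(8/7)^j/N\bigr): j\in\IZ,\ 0\le j\le\log_{8/7}N^2\bigr\}.
\]
It has $O(\log N)$ points. Let $Z=\bigcup_{p\in G}S(p)$.

\begin{lemma}\label{lem:core}
There is a family $\mathcal C$ of $N^{O(1)}$ subsets of $Z$ with the following property. If $\Pi$ is the convex hull of a nonempty subset of $G$, then some set $\core(\Pi)\in\mathcal C$ is contained in $\Pi$ and meets $S(p)$ for every $p\in\Pi\cap G$.
\end{lemma}
\begin{proof}
Let $[l,r]$ be the projection of $\Pi$ to the $x$-axis. Join a leftmost vertex of $\Pi$ to a rightmost one, taking a single vertex if $l=r$. This segment is the graph of an affine function $\ell$ on $[l,r]$. Write the upper and lower boundaries of $\Pi$ as $\ell+f^+$ and $\ell-f^-$. At integers, the values of $f^\pm$ are rationals with denominator at most $N^2$. So $f^\pm$ are admissible. Let $g^\pm$ be given by Lemma~\ref{lem:concave}, and put
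\[
\core(\Pi)=\{(x,y)\in Z: l\le x\le r,\ \ell(x)-g^-(x)\le y\le\ell(x)+g^+(x)\}.
\]
This set lies in $\Pi$. It is determined by two grid points and two members of $\mathcal F$, so there are $N^{O(1)}$ cores.

Let $p=(x,y)\in\Pi\cap G$ and $\eta=y-\ell(x)$. If $\eta=0$, then $p$ is in the core. If $\eta>0$, then $1/N\le\eta\le N$, because $\ell(x)$ has denominator at most $N$. So $S(p)$ contains a point $p-(0,h)$ with $7\eta/8<h\le\eta$. Its height above $\ell(x)$ satisfies
\[
0\le\eta-h<\eta/8\le f^+(x)/8\le g^+(x),
\]
so it is in the core. The case $\eta<0$ is symmetric.
\end{proof}

\paragraph{Online algorithm \textsc{Algo-Core}.} Let $N=2M$. The \emph{windows} are the squares $Mz+[0,N]^2$ with $z\in\IZ^2$. Each window has its own translate of $(Z,\mathcal C)$ and its own copy of the algorithm of Theorem~\ref{thm:alon}. When an object $\sigma$ arrives, choose a window that contains it. Give $\core(\conv(\sigma\cap\IZ^2))$ to the algorithm of that window, and place the points that it selects.

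\paragraph{Correctness.} The object has diameter at most $M$, so it lies in some window. It contains a unit disk, and hence an integer point. Its core is therefore a nonempty subset of $\sigma$, and a point that hits the core pierces $\sigma$.

\begin{theorem}\label{thm:upper}
For $\lambda$-blunt objects of diameter at most $M$ in $\IR^2$, the deterministic algorithm \textsc{Algo-Core} has competitive ratio $O(\lambda^2\log^3M)$.
\end{theorem}
\begin{proof}
A $\lambda$-blunt object that contains a point $p$ also contains an integer point within distance $\lambda+1$ of $p$. So the input is pierced by a set $Y$ of at most $(2\lambda+3)^2\,\OO$ integer points. By Lemma~\ref{lem:core}, the cores given to a window $W$ are hit by the shadows of the points of $Y\cap W$. These shadows have $O(|Y\cap W|\log M)$ points in total. Since $|Z|$ and $|\mathcal C|$ are polynomial in $M$, the algorithm of $W$ selects $O(|Y\cap W|\log^3M)$ points. Each point of $Y$ lies in at most nine windows. Summing over the windows proves the theorem.
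\end{proof}

\subsection{A Nearly Matching Lower Bound}\label{sec:lower}

Let $n$ be a large integer; eventually $n=\Theta(\log M)$. The adversary presents thin polygons whose vertices lie on vertical lines, called columns, with $O(k)$ possible vertices on each column. The three logarithms arise as follows. First, the thickness of a polygon ranges over $n$ scales, and a point placed by the algorithm is useful at only $O(1)$ of them. Second, each polygon spans $n$ scales of distance from its tip, and a useful point obstructs only $O(1)$ of these on average. Together these force $\Omega(kn^2)$ points. Third, the adversary can then discard half of the columns and force as many points again, $n$ times in all.

\paragraph{Working with an infinitesimal.} We use symbolic perturbation, as in~\cite{EM}. Let $\IF=\mathbb Q((T))$ be the field of formal Laurent series, ordered by the sign of the lowest nonzero coefficient. For $x\in\IF$, write $x_j$ for the coefficient of $T^j$. An \emph{$H$-point} is a point of $\IF^2$ whose coordinates are polynomials of degree at most $7$ with integer coefficients in $[-H,H]$. A \emph{request} is a nonempty set $S$ of $H$-points. It is \emph{served} by any point of $\conv S$, where the hull is taken over $\IF$.

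\begin{lemma}\label{lem:formal}
There is a constant $C_0$ with the following property. Let $H\ge2$, and suppose that there is a deterministic $\rho$-competitive algorithm for round objects of diameter at most $H^{C_0}$ in $\IR^2$. Then a deterministic online algorithm serves any sequence of requests with at most $\rho|Y|$ points of $\IF^2$, for every set $Y$ of $H$-points that intersects all the requests.
\end{lemma}
\begin{proof}
Substitute $T=1/D$, where $D$ is a large constant power of $H$. After scaling by $D^7$, the convex hulls of requests become $N$-polytopes with $N=H^{O(1)}$. By Lemma~\ref{lem:thick}, we can pierce these real polygons online with at most $\rho|Y|$ points. It suffices to assign to each real point $q$ a point $\hat q\in\IF^2$ that serves all requests whose real polygons contain $q$.

Suppose that there are such requests, and let $q^*$ be an extreme point of the intersection of their polygons. It is either the image of an $H$-point, or the crossing of two nonparallel lines, each spanned by the images of two $H$-points. Let $\hat q$ be that $H$-point, or the crossing of the corresponding lines over $\IF$.

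For each of these requests $S$, the point $q^*$ lies in the hull of the images of at most three points of $S$. Over any ordered field, this kind of membership is decided by orientation tests and coordinate comparisons. After clearing denominators, these are sign tests on a fixed finite list of integer polynomials in the coordinates of the at most seven $H$-points involved. Each tested value is a polynomial in $\IZ[T]$ of bounded degree, with coefficients of size $H^{O(1)}$. By the choice of $D$, its sign at $T=1/D$ equals its sign in $\IF$. Hence $\hat q\in\conv S$.
\end{proof}

\paragraph{Columns, blocks and stages.} For $j\in[n^2]$, the $j$th \emph{block} is
\[
B_j=\IZ\cap\bigl[\,4^ne^{(j-1)/n},\ 4^ne^{j/n}\,\bigr).
\]
The elements $\tau$ of the blocks are the \emph{columns}. They satisfy $4^n\le\tau<4^ne^n<2^{4n}$. Each interval above has length at least $4^n/n>2^n$, so each block contains every residue modulo $2^n$. A \emph{stage} is a pair of integers $(i,c)$ with $0\le i\le n$ and $0\le c<2^i$. A column $\tau$ is \emph{alive} in this stage if $\tau\equiv c\pmod{2^i}$.

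\paragraph{Construction of the sites.} A \emph{frame} is a tuple of integers $w=(u,v_0,v_1,a,b_0,b_1)$ with
\[
u\in[2^n],\qquad v_0\in[2^{5n}],\qquad v_1,b_0,b_1\in[2^{15n}],\qquad 2^{6n}\le a<2^{7n}.
\]
In a \emph{random frame} the six entries are independent. The entry $a$ has probability proportional to $1/a$, and the others are uniform. Since $\sum 1/a\ge n\ln2\ge1$, each value of $a$ has probability at most $2^{-6n}$. Let $k=2^{50n}$, the number of choices of $(v_0,v_1,b_0,b_1)$.

For a stage $(i,c)$ and a frame $w$, put
\[
u_1=\frac u{2^i},\quad u_0=v_0-cu_1,\quad u_2=v_1+c^3u_1,\qquad
\alpha=\frac a{2^i},\quad\beta_0=b_0-c^2\alpha,\quad\beta_1=b_1-c\alpha.
\]
Define an affine bijection of $\IF^2$ by
\[
\Phi_w(x,z)=\Bigl(x,\ (u_0+u_1T)x+u_2+u_0T^2+T^4(\alpha x+\beta_0+\beta_1T)+T^7(\alpha z+\beta_1)\Bigr).
\]
The \emph{site} of $w$ on an alive column $\tau$ is $p_w(\tau)=\Phi_w(\tau^2+\tau T,\ \tau)$. For $J\subseteq[n^2]$, let
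\[
S(w,J)=\Bigl\{p_w(\tau):\ \tau\text{ is alive and }\tau\in\bigcup_{j\in J}B_j\Bigr\},\qquad K_w=\conv S(w,[n^2]).
\]
All of these depend on the stage, which we suppress in the notation.

\begin{lemma}\label{lem:sites}
Over all stages and frames, each column has at most $24k$ distinct sites. Every site is a $2^{16n}$-point.
\end{lemma}
\begin{proof}
Expanding the definition gives
\[
p_w(\tau)=\bigl(\tau^2+\tau T,\ \ Q+\tau PT+PT^2+R_0T^4+R_1(T^5+T^7)\bigr),
\]
where
\begin{align*}
P&=v_0+u\,\frac{\tau-c}{2^i}, & Q&=v_1+v_0\tau^2-cu\,\frac{\tau^2-c^2}{2^i},\\
R_1&=b_1+a\,\frac{\tau-c}{2^i}, & R_0&=b_0+a\,\frac{\tau^2-c^2}{2^i}.
\end{align*}
These are integers because $\tau$ is alive. As $c<2^n<\tau<2^{4n}$, we have $P\in[2\cdot2^{5n}]$, $R_0,R_1\in[2\cdot2^{15n}]$ and $-2^{15n}<Q\le2\cdot2^{15n}$. Both statements follow.
\end{proof}

\paragraph{Avoiding a point.} Fix a stage, a frame $w$ and a point $q=(x,y)\in\IF^2$. We define a set $D_w(q)$ of blocks to be deleted. If $q\notin K_w$, let $D_w(q)=\emptyset$.

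Otherwise $q=\Phi_w(x,z)$ for a unique $z$, and $(x,z)$ is a convex combination of points $(\tau^2+\tau T,\tau)$. The coefficients of a convex combination over $\IF$ have no negative powers of $T$. Hence neither do $x$, $y$ and $z$. Taking constant terms shows that $(x_0,z_0)$ is a real convex combination of the corresponding points $(\tau^2,\tau)$. With $r=\sqrt{x_0}$, this gives
\[
4^n\le z_0\le r<4^ne^n .
\]
Define $s\ge0$ by $\cosh s=r/z_0$, and note that $s\le n+1$. Let $D_w(q)$ be the set of $j$ for which $B_j$ meets $[re^{-s},re^s]$. Then
\begin{equation}\label{eq:D}
|D_w(q)|\le\min\{n^2,\ 2ns+2\}.
\end{equation}

\begin{lemma}\label{lem:avoid}
If $J\cap D_w(q)=\emptyset$, then $q\notin\conv S(w,J)$.
\end{lemma}
\begin{proof}
Suppose that $q\in\conv S(w,J)$. As above, $(x_0,z_0)$ is then a convex combination of points $(\tau^2,\tau)$ with $\tau\notin[re^{-s},re^s]$. At each of these points, the affine function $L(X,Z)=X-2r\cosh(s)Z+r^2$ has the value $(\tau-re^s)(\tau-re^{-s})>0$. But $L(x_0,z_0)=r^2-2r^2+r^2=0$, a contradiction.
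\end{proof}

\paragraph{The weight of a point.} For $q=(x,y)\in\IF^2$, write the rational number $(x_1-c)/2^i$ in lowest terms as $\mu/\nu$ with $\nu\ge1$. The \emph{weight} of $q$ in stage $(i,c)$ is $\omega_{i,c}(q)=1/\nu$. On average, weights decay from one stage to the next.

\begin{lemma}\label{lem:decay}
For $i<n$, we have $\omega_{i+1,c}(q)+\omega_{i+1,c+2^i}(q)\le\frac32\,\omega_{i,c}(q)$.
\end{lemma}
\begin{proof}
The two new fractions are $\mu/(2\nu)$ and $(\mu-\nu)/(2\nu)$. Both numerators are coprime to $\nu$, and at least one is odd. So both reduced denominators are at least $\nu$, and one of them equals $2\nu$.
\end{proof}

The next lemma is the main estimate. It holds for every point that the algorithm could place.

\begin{lemma}\label{lem:main}
There is an absolute constant $C\ge1$ such that, for every stage $(i,c)$, every $q\in\IF^2$ and a random frame $w$,
\[
\E\,|D_w(q)|\le\frac Ck\bigl(\omega_{i,c}(q)+n^22^{-n}\bigr).
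\]
\end{lemma}
\begin{proof}
We may assume that $q=(x,y)$ lies in $K_w$ for at least one frame. Then $x$ and $y$ have no negative powers of $T$, and $x_0>0$. The numbers $x_j$, $y_j$ and $r$ depend only on $q$. Whenever $q\in K_w$, comparing coefficients in $q=\Phi_w(x,z)$ gives
\begin{align}
y_0&=u_0x_0+u_2,\tag{E0}\\
y_1&=u_0x_1+u_1x_0,\tag{E1}\\
y_2&=u_0(1+x_2)+u_1x_1,\tag{E2}\\
y_3&=u_0x_3+u_1x_2,\tag{E3}\\
y_4&=u_0x_4+u_1x_3+\alpha x_0+\beta_0,\tag{E4}\\
y_5&=u_0x_5+u_1x_4+\alpha x_1+\beta_1,\tag{E5}\\
y_6&=u_0x_6+u_1x_5+\alpha x_2,\tag{E6}\\
y_7&=u_0x_7+u_1x_6+\alpha x_3+\alpha z_0+\beta_1.\tag{E7}
\end{align}
Consider the frames with $q\in K_w$. By (E0), the pair $(u,v_0)$ determines $v_1$. By (E4) and (E5), the triple $(u,v_0,a)$ determines $b_0$ and $b_1$.

\medskip\noindent\textbf{Case 1: $x_2\ne0$.} By (E6), the pair $(u,v_0)$ also determines $a$. Hence
\[
\Pr[q\in K_w]\le2^{-45n}\cdot2^{-6n}=2^{-n}/k,
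\]
and the claim follows from $|D_w(q)|\le n^2$.

\medskip
From now on $x_2=0$. Then (E2) becomes $u_0=y_2-u_1x_1$, or equivalently
\begin{equation}\label{eq:u}
v_0+u\cdot\frac{x_1-c}{2^i}=y_2 .
\end{equation}
So $u$ determines $v_0$. Consequently, for each pair $(u,a)$, at most one of the $k$ choices of $(v_0,v_1,b_0,b_1)$ gives $q\in K_w$.

\medskip\noindent\textbf{Case 2: $x_2=0$, and $x_0\ne x_1^2$ or $x_3\ne0$.} Equation (E1) reads $y_1=y_2x_1+u_1(x_0-x_1^2)$. If $x_0\ne x_1^2$, this determines $u$. If $x_3\ne0$, then (E3) determines $u_0$, and (E1) then determines $u$ because $x_0>0$. In both situations $\Pr[q\in K_w]\le2^{-n}/k$, and we conclude as in Case~1.

\medskip\noindent\textbf{Case 3: $x_2=x_3=0$ and $x_1=\pm r$.} Since $v_0$ is an integer, equation~\eqref{eq:u} confines $u$ to one residue class modulo $1/\omega_{i,c}(q)$. This class has probability at most $\omega_{i,c}(q)+2^{-n}$.

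Fix $u$ in this class. Call $a$ \emph{feasible} if $(u,a)$ extends to a frame with $q\in K_w$. That frame is unique, so $z_0$ and $s$ are functions of a feasible $a$. Subtracting (E5) from (E7) shows that $\alpha(z_0-x_1)$ does not depend on $a$. Thus there is a real number $h$ such that
\[
\frac{z_0}r=\pm1+\frac ha\qquad\text{for all feasible }a,
\]
where the sign is that of $x_1$.

Let $t>0$ and $\theta=1/\cosh t$. If $s\ge t$, then $0<z_0/r\le\theta$. Depending on the sign, this means that $-h/a\in[1-\theta,1)$ or that $h/a\in(1,1+\theta]$. Either condition confines $a$ to an interval whose endpoints have ratio at most $1/(1-\theta)$. Comparing the sum of $1/a$ with an integral, we get
\[
\Pr[a\text{ is feasible and }s\ge t]\le\frac{-\ln(1-1/\cosh t)+2^{-6n}}{n\ln2}.
\]
The function $-\ln(1-1/\cosh t)$ is $O(\ln(1/t))$ near $0$ and $O(e^{-t})$ near infinity, so it is integrable on $(0,\infty)$. Integrating over $0<t\le n+1$ gives
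\[
\sum_{a\text{ feasible}}\Pr[a]\cdot s(a)=O(1/n),
\]
with an absolute constant. By~\eqref{eq:D},
\[
\E\,|D_w(q)|\le\bigl(\omega_{i,c}(q)+2^{-n}\bigr)\cdot\frac1k\cdot\bigl(2n\cdot O(1/n)+2\bigr),
\]
which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
For round objects of diameter at most $M$ in $\IR^2$, every deterministic online piercing algorithm has competitive ratio $\Omega(\log^3M/\log\log M)$.
\end{theorem}
\begin{proof}
Suppose that a $\rho$-competitive algorithm exists. Let $n$ be the largest integer with $(2^{16n})^{C_0}\le M$. We play against the algorithm of Lemma~\ref{lem:formal} with $H=2^{16n}$. Put $m=\lfloor kn^2/(16C)\rfloor$.

\medskip\noindent\textbf{The adversary.} The adversary starts in stage $(0,0)$ and presents $m$ requests for each of $i=0,\dots,n-1$. After each request, it \emph{marks} one of the algorithm's points that serves it. We maintain the invariant that the marked points have total weight at most $3m$ at the start of each stage. Weights are at most $1$, so the total is at most $4m$ throughout the stage.

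Consider the choice of the next request. At most $nm$ points are marked. By Lemma~\ref{lem:main}, for large $n$,
\[
\E\sum_{q\text{ marked}}|D_w(q)|\le\frac Ck\bigl(4m+nm\cdot n^22^{-n}\bigr)\le\frac{n^2}4+n^52^{-n}\le\frac{n^2}2 .
\]
Choose a frame $w$ for which the sum is at most $n^2/2$. Let $J$ be the set of indices in $[n^2]$ that lie in none of these sets $D_w(q)$, and present $S(w,J)$. Then $|J|\ge n^2/2$. By Lemma~\ref{lem:avoid}, no marked point serves this request.

At the end of stage $(i,c)$, move to whichever of $(i+1,c)$ and $(i+1,c+2^i)$ gives the marked points the smaller total weight. By Lemma~\ref{lem:decay}, this weight is at most $\frac34\cdot4m=3m$, which restores the invariant.

Every request leads to a new marked point. Hence the algorithm places at least $nm=\Omega(kn^3)$ points.

\medskip\noindent\textbf{The offline solution.} Let $(n,c)$ be the stage reached at the end. In each block $B_j$, choose a column $\tau_j\equiv c\pmod{2^n}$. It was alive in every stage, so a request $S(w,J)$ has a site on $\tau_j$ whenever $j\in J$.

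Draw $\kappa=\lceil3\log n\rceil$ independent uniform indices $j\in[n^2]$, and take all sites on the corresponding columns $\tau_j$. By Lemma~\ref{lem:sites}, there are at most $24k\kappa$ of them. Each request is missed with probability at most $2^{-\kappa}\le n^{-3}$. There are $nm\le kn^3$ requests, so some outcome misses at most $k$. Add one site from each missed request. The resulting set $Y$ intersects all requests, and $|Y|=O(k\log n)$.

By Lemma~\ref{lem:formal}, $\rho\ge nm/|Y|=\Omega(n^3/\log n)$. Since $n=\Theta(\log M)$, the theorem follows.
\end{proof}

\section{Online Piercing Set in $\IR^d$ for $d\ge3$}

Round objects always admit the ratio $O(M^d)$: pierce each object with a point of the grid $d^{-1/2}\IZ^d$. We show that a polynomial ratio is unavoidable for $d\ge3$. We need the lower bound of Doron-Arad and Naor, and include a proof of the form that we use.

\begin{lemma}[cf.~\cite{DN}]\label{lem:DN}
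Let $g$ be a positive integer and $s=64g^2$. Every randomized online algorithm for hitting arbitrary nonempty subsets of $[s]$ has competitive ratio at least $g/4$.
\end{lemma}
\begin{proof}
Split $[s]$ into $g$ groups of size $64g$. Form sets $X_1,\dots,X_{2^g}$, each by choosing one element from every group, uniformly and independently. Fix $i\le g$ of these sets and expose their $ig$ choices in turn. Each choice repeats an earlier one with conditional probability at most $1/64$. So at least $ig/2$ repeats occur with probability at most $2^{ig}64^{-ig/2}=4^{-ig}$. Since $\sum_{i=1}^g2^{ig}4^{-ig}<1$, we can fix the sets so that any $i\le g$ of them cover at least $ig/2$ elements.

Let $I_0=[2^g]$, and let $I_{t+1}$ be the left or the right half of $I_t$, chosen at random. In round $t=0,\dots,g-1$, present all sets that meet every $X_j$ with $j\in I_t$. The set indexed by the element of $I_g$ hits all of them, so the optimum is at most $g$.

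After round $t$, the algorithm's set contains $X_{j_t}$ for some $j_t\in I_t$; otherwise its complement would have been presented. With probability $1/2$ we have $j_t\notin I_{t+1}$, and the indices for which this happens are distinct. So the expected cost is at least $(g/2)(g/2)$.
\end{proof}

\paragraph{Construction of the polygons.} As in~\cite{BBZ}, we use flat convex polygons that share their vertices often and their other points rarely. Let $A=s^4$, $B=s^5$ and $I=\{A+1,\dots,2A\}\times[B]$. For $(a,b)\in I$ and $m\in[s]$, put
\[
v_{a,b}(m)=\bigl(m,\ m^2-(b-ma),\ m(b-ma)\bigr),\qquad\Pi_{a,b}=\conv\{v_{a,b}(m):m\in[s]\}.
\]
For fixed $m$, the integer $b-ma$ takes at most $B+sA=2B$ values. So there are at most $2B$ distinct points $v_{a,b}(m)$ for each $m$.

\begin{lemma}\label{lem:space}
The points $v_{a,b}(m)$, $m\in[s]$, are the vertices of $\Pi_{a,b}$. Every $q\in\IR^3$ satisfies one of the following.
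\begin{enumerate}
\item[(i)] It lies in $\Pi_{a,b}$ for at most $A$ pairs $(a,b)$, and is a vertex of each of these polygons.
\item[(ii)] It lies in $\Pi_{a,b}$ for at most $7A/s$ pairs $(a,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The points $v_{a,b}(m)$ lie in the plane $z=(a^2+b)x-ay-ab$, on the parabola $y=x^2+ax-b$. So they are in convex position. On this plane,
\[
F(x,y,z):=x^3-xy-z=(a-x)(y-x^2-ax+b).
\]
On $\Pi_{a,b}$ the first factor is positive, since $x\le s<a$. The second is nonnegative and vanishes only at the vertices. Thus $q=(x,y,z)\in\Pi_{a,b}$ implies that $F(q)\ge0$ and
\[
b=x^2+ax-y+\frac{F(q)}{a-x}.
\]
In particular, each $a$ allows at most one $b$. If $F(q)=0$, we obtain (i).

If $F(q)>0$, the pairs $(a,b)$ lie on the graph of a strictly convex function. Suppose that there are $j+1\ge2$ of them, and order them by $a$. The $j$ consecutive difference vectors are distinct. Their first coordinates are positive and sum to at most $A$. The absolute values of their second coordinates sum to at most $2B$. Hence at least $j/2$ of these integer vectors lie in $[1,4A/j]\times[-8B/j,8B/j]$. As $j\le B$, this gives $j/2\le(4A/j)(17B/j)$. So $j^3\le136s^9$, and $j+1\le7s^3=7A/s$.
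\end{proof}

\begin{theorem}\label{thm:space}
For every fixed $d\ge3$ there is $\gamma_d>0$ such that, for round objects of diameter at most $M$ in $\IR^d$, every randomized online piercing algorithm has competitive ratio $\Omega(M^{\gamma_d})$.
\end{theorem}
\begin{proof}
Suppose that a $\rho$-competitive algorithm exists, and regard $\IR^3$ as a coordinate subspace of $\IR^d$. The points $v_{a,b}(m)$ have integer coordinates of size $O(s^6)$. By Lemma~\ref{lem:thick}, for some $s=64g^2=M^{\Omega(1)}$ there is a $\rho$-competitive algorithm $\mathcal A$ for convex hulls of these points. We use it to hit subsets of $[s]$ online.

Choose $(a^*,b^*)\in I$ uniformly at random, independently of $\mathcal A$. When $S\subseteq[s]$ arrives, give $\mathcal A$ the polygons $\conv\{v_{a,b}(m):m\in S\}$ for all $(a,b)\in I$, in a fixed order. If $\mathcal A$ places a vertex $v_{a^*,b^*}(m)$, select $m$. If it places any other point of $\Pi_{a^*,b^*}$, select all of $[s]$. The polygon of $S$ with index $(a^*,b^*)$ is pierced, and it contains $v_{a^*,b^*}(m)$ only for $m\in S$. So $S$ is hit.

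Condition on the run of $\mathcal A$. By Lemma~\ref{lem:space}, each of its points costs us, in expectation, at most
\[
\max\Bigl\{\frac A{AB},\ s\cdot\frac{7A/s}{AB}\Bigr\}=\frac7B .
\]
If $Y\subseteq[s]$ hits all the sets $S$, then the at most $2B|Y|$ points $v_{a,b}(m)$ with $m\in Y$ pierce all the polygons. Our expected cost is therefore at most $(7/B)\cdot\rho\cdot2B|Y|=14\rho|Y|$. Lemma~\ref{lem:DN} gives $\rho\ge g/56=M^{\Omega(1)}$.
\end{proof}

\section{Conclusion}

For objects without sharp corners, convexity gives a polylogarithmic competitive ratio in the plane and in no higher dimension. The deterministic planar ratio is $\log^{3-o(1)}M$. Three questions remain open. First, our planar bounds differ by a factor $\log\log M$, which enters when the offline solution samples columns. Second, the adversary of Theorem~\ref{thm:lower} reacts to the algorithm's points, and we do not know whether randomization lowers the exponent. Third, we have not determined the exponent of $M$ for $d\ge3$.

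\end{document}
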